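\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{\Large\bfseries Energy-Guided Learning for the Heat Equation:\\
A Short Proof and a Correction of the Estimation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samples of a solution of the heat equation can be combined with noisy samples of its source by adding a weighted energy to a Sobolev regression loss. Zhou, Chen and Teng state convergence rates for this estimator in four regimes, and argue by chaining, Talagrand's inequality and localization. We give a short argument that uses a completed square, two second moments and an elementary matrix tail bound. If the data-free quadratic part of the energy is integrated exactly, then $N$ independent points give the rate $N^{-(4s-2)/(4s+d)}$ for every regularization parameter. This implies all four stated bounds and removes their logarithms. If that part is sampled, as in the original paper, we show that the stated theorem is false. For the sampled loss our argument gives the same rate under bounded regularization, and the rate $N^{-(4s-2)/(4s+d+2)}$ uniformly in the regularization. The counterexample has exactly the latter exponent.
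\end{abstract}

\section{Introduction}

A physical system that evolves in time can often be measured in two ways, through its state and through the forcing that drives it. For static elliptic problems, the deep Ritz method~\cite{EY} turns measurements of the forcing into an estimator by minimizing an energy. Zhou, Chen and Teng~\cite{ZCT} recently proposed an estimator that uses both kinds of measurements for the heat equation
\begin{equation}\label{eq:heat}
u^*_t-\Delta u^*=f\ \text{ in }\Omega_T:=\Omega\times(0,T),\qquad
u^*=0\ \text{ on }\partial\Omega\times(0,T),\qquad u^*(\cdot,0)=u_0 .
\end{equation}
Here $\Omega\subset\R^d$ is a bounded Lipschitz domain, $u_0$ is known and $f$ is not. The solution has $2s+2$ derivatives, where a time derivative counts twice.

The design consists of times $t_1,\dots,t_n$ and, for each $j$, locations $X_{1j},\dots,X_{mj}$. All of them are independent and uniform, and $N:=nm$. At these points one observes $u^*$ and its derivatives without error, together with
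\begin{equation}\label{eq:data}
f_{ij}=f(X_{ij},t_j)+\varepsilon_{ij},\qquad \varepsilon_{ij}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),
\end{equation}
where the noise is independent of the design. The case $m=1$ gives $N$ independent space-time points. This is the model announced in \cite[Section~3]{ZCT} and used in the proof given there.

\subsection{Our Contribution}

Our subject is the main result of \cite{ZCT}, its Theorem~3.1. That theorem is false as printed, so we cannot prove it verbatim. We prove all of its bounds after one change to the loss, and we prove corrected bounds for the unchanged loss. We also have to specify the search class and the number of points per time slice (Remarks~\ref{rem:class} and~\ref{rem:design}).

\textbf{One argument for all regimes.} A single oracle inequality (Theorem~\ref{thm:oracle}) covers every dimension, smoothness and regularization parameter. The loss is quadratic, so it is enough to control one random linear functional and the smallest eigenvalue of a Gram matrix. The proof, in Appendix~\ref{sec:upper}, needs no symmetrization, entropy, chaining or localization, and it does not separate subcritical from supercritical smoothness.

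\textbf{Estimation error bounds.} When the quadratic part of the energy is integrated exactly, we obtain every bound of \cite[Theorem~3.1]{ZCT}, without logarithms. When it is sampled, we obtain the supercritical bounds outside an explicit window of regularization parameters, and the subcritical bound under mild regularization (Theorem~\ref{thm:rates}).

\textbf{Necessity of a correction.} For sufficiently smooth solutions, the sampled estimator violates the supercritical bounds inside that window and the subcritical bound under strong regularization, whatever the truncation levels (Theorem~\ref{thm:lower}).

\subsection{Relevant Work}

\textbf{Physics-Informed Machine Learning.} The model, the population loss and the parabolic truncation $(J,J^2)$ come from \cite{ZCT}, which builds on weighted energy functionals~\cite{MS}. We know of no other proof of its rates. For elliptic equations, Lu, Chen, Lu, Ying and Blanchet~\cite{Lu} traced the suboptimality of the deep Ritz method to the sampling of the gradient term, and repaired it by computing that term more accurately. Our change to the loss is their idea in the parabolic setting.

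\textbf{Least Squares with Random Design.} Our upper bound follows the scheme of Cohen, Davenport and Leviatan~\cite{CDL}: control the Gram matrix through pointwise bounds on the trial space, then compute a second moment. The matrix inequality we use is due to Maurer (see \cite[Fact~A.1]{Tropp}), and we prove it by the method of Ahlswede and Winter~\cite{AW}. Our lower bound compares the noise that can be fitted near the truth with the noise that can be fitted farther away, in the spirit of Chatterjee~\cite{Ch}.

\textbf{Local Approximation.} To meet the boundary condition on a Lipschitz domain we use the partition of unity method~\cite{MB}, with flat-top weights as developed by Griebel and Schweitzer, starting from~\cite{GS}.

\section{Method}

\subsection{The Population Loss Function}

Fix $\epsilon>0$. Write $w(t)=e^{-t/\epsilon}$, $Pg=\int_{\Omega_T}g$ and $Dv=(v,\nabla v,v_t,\nabla v_t)$. Then $\|v\|^2:=P|Dv|^2$ is the squared norm of $H^1_tH^1_x$. Put
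\begin{align*}
a(u,v)&:=P\big[w\,(u_tv_t+\epsilon^{-1}\nabla u\cdot\nabla v)\big],\qquad a(v):=a(v,v),\\
F(v)&:=P\big[w\,(\epsilon^{-1}f-u^*_{tt})\,v+T^{-1}w(T)\,u^*_t(x,T)\,v(x,T)\big].
\end{align*}
In this notation the loss of \cite[(2.4)]{ZCT}, with regularization parameter $\beta\ge0$, is
\[
L(u)=\|u-u^*\|^2+\beta\big(\tfrac12a(u)-F(u)\big).
\]

\subsection{Empirical Loss Minimization}

Let $P_Ng=|\Omega_T|N^{-1}\sum_{i,j}g(X_{ij},t_j)$. Define $\|\cdot\|_N$, $a_N$ and $F_N$ by replacing $P$ with $P_N$ and $f(X_{ij},t_j)$ with $f_{ij}$.\footnote{The terminal term thus uses the labels $u_t^*(X_{ij},T)$, as does the class $\mathcal G_{\rm correction}$ in \cite[Appendix~E]{ZCT}. The empirical energy printed in \cite[Appendix~C]{ZCT} has a further terminal sum with no counterpart in $L$, which we omit.} The estimator $\hat u_J$ is any measurable minimizer, over a class $\U_J$, of
\begin{equation}\label{eq:loss}
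\hat L(u)=\|u-u^*\|_N^2+\beta\big(\tfrac12\hat a(u)-F_N(u)\big).
\end{equation}
We treat two choices of $\hat a$ together and index them by a number $\kappa$:
\[
\textit{sampled loss: }\ \hat a=a_N,\ \kappa=2;\qquad\qquad
\textit{integrated loss: }\ \hat a=a,\ \kappa=0 .
\]
The first is the choice of \cite{ZCT}. The second needs no additional data, since $a$ involves neither $f$ nor $u^*$.

\section{Theoretical Results}

The regularity assumptions of Appendix~\ref{sec:assume} are in force throughout. Let $H_0$ be the space of functions in $H^1_tH^1_x$ that vanish on $\partial\Omega\times(0,T)$ and at $t=0$.

Let $J\ge1$ be an integer. A \emph{local class} at level $J$ is a nonempty compact set $\U_J\subset u_0+H_0$, of diameter $\lesssim N$, whose differences lie in a space $V_J=S_J\otimes W_J\subset H_0$ of dimension $\lesssim J^{d+2}$. The spatial factors $\phi\in S_J$ and the temporal factors $\psi\in W_J$ must satisfy the usual inverse inequalities
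\begin{gather}
\|\phi\|_\infty^2\lesssim J^d\|\phi\|_2^2,\qquad
\|\nabla\phi\|_\infty^2\lesssim J^d\|\nabla\phi\|_2^2,\qquad
\|\nabla\phi\|_2\lesssim J\|\phi\|_2,\label{eq:invx}\\
\|\psi\|_\infty^2\lesssim J^2\|\psi\|_2^2,\qquad
\|\psi'\|_\infty^2\lesssim J^2\|\psi'\|_2^2.\label{eq:invt}
\end{gather}
We call the class \emph{accurate} if
\[
\mathcal A_J:=\min_{u\in\U_J}\big\{\|u-u^*\|^2+J^2a(u-u^*)\big\}\lesssim J^{2-4s}.
\]

\begin{proposition}[Existence of accurate local classes]\label{prop:basis}
On every bounded Lipschitz domain there are spaces $V_J$ and a constant $C$, both independent of $u^*$, such that $\{u\in u_0+V_J:\|u\|\le C\}$ is an accurate local class for every $J$.
\end{proposition}

\begin{remark}\label{rem:class}
The class used in \cite{ZCT} is $\U(R)\cap V_{J,J^2}$. Here $\U(R)$ is the Sobolev ball of Appendix~\ref{sec:assume}, and $V_{J,J'}$ is spanned by products of Daubechies wavelets with frequency at most $J$ in space and $J'$ in time. This class is empty unless $u_0$ is a finite wavelet sum, which is why we work with the properties above. If $\Omega_T$ is a box with integer vertices and the class is nonempty, then it is local, because \eqref{eq:invx} and \eqref{eq:invt} follow from equivalence of norms on each dyadic cell. Our upper bounds permit a Sobolev constraint but do not use one.
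\end{remark}

\subsection{Estimation Error Bounds}

We first recall the statement under study, writing $\beta=N\lambda$ for its parameter $\lambda$. Put
\[
r_k=\frac{4s-2}{4s+d+k},\qquad \ell=\log(1+C_2N),\qquad \beta_0=e^{T/\epsilon},\qquad
\beta^*=\beta_0N\big(\sqrt\ell/N\big)^{r_0},
\]
where $C_2>0$ is a constant. Let $q=2s+2-2p$ with $0\le p\le s$. Theorem~3.1 of \cite{ZCT} asserts that
\begin{equation}\label{eq:claim}
\E\|\hat u_J-u^*\|^2\lesssim
\begin{cases}
(\ell/N)^{r_{d+2}}, & q\le d/2,\ \ \beta\le\beta_0,\\
(\ell\beta_0/(N\beta))^{r_{d+2}}, & q\le d/2,\ \ \beta_0<\beta\le\beta^*,\\
\beta/(N\beta_0), & q\le d/2,\ \ \beta\ge\beta^*,\\
(\ell/N)^{r_0}, & q>d/2,\ \ \beta\ge0 .
\end{cases}
\end{equation}
All our upper bounds come from one inequality.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $\U_J$ be a local class and $\delta=J^d/N+1/n$. For either loss and every $\beta\ge0$,
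\[
\E\|\hat u_J-u^*\|^2\lesssim \mathcal A_J+\min(\beta,J^2)\,J^\kappa\delta+N^2J^{d+2}e^{-c/(J^2\delta)} .
\]
\end{theorem}

\begin{theorem}[Convergence rates]\label{thm:rates}
Put $b=1$ for the integrated loss and $b=\min\{1+\beta,N^{2/(4s+d+2)}\}$ for the sampled loss. Let $\U_J$ be an accurate local class with $J\asymp(N/b)^{1/(4s+d)}$, and let $m\lesssim J^d$. Then, for every $\beta\ge0$,
\begin{equation}\label{eq:rate}
\E\|\hat u_J-u^*\|^2\lesssim(b/N)^{\frac{4s-2}{4s+d}} .
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] For the integrated loss the risk is $\lesssim N^{-r_0}$, and all four bounds in \eqref{eq:claim} hold.
\item[(ii)] For the sampled loss the risk is $\lesssim N^{-r_2}$. The first three bounds in \eqref{eq:claim} hold for all $\beta$ outside the window
\begin{equation}\label{eq:window}
\beta_-:=\ell\,N^{\frac{d}{4s+d+2}}<\beta<N^{\frac{d+4}{4s+d+2}}=:\beta_+ ,
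\end{equation}
and the fourth holds for $\beta\lesssim\ell$.
\end{enumerate}
\end{theorem}

The next result shows that \eqref{eq:claim} fails for the original estimator. Since $q\ge2$, its condition $d\ge4$ is automatic when $q\le d/2$.

\begin{theorem}[Lower bound on estimation error]\label{thm:lower}
Let $d\ge4$, $4s>d+2$ and $u_0=0$. Take $\U_J=\U(R)\cap V_{J,J'}$, with Daubechies wavelets of class $C^{2s+2}$ and arbitrary deterministic levels $J,J'$. Let $\mathcal R$ be the supremum of $\E\|\hat u_J-u^*\|^2$ over all $u^*$ satisfying A1--A3 of \cite{ZCT}. The following hold for large $n$.
\begin{enumerate}
\item[(a)] For the sampled loss with $m=1$ and $\beta\ge N^{2/(4s+d+2)}$, we have $\mathcal R\gtrsim N^{-r_2}$.
\item[(b)] For either loss, any $m$ and $\beta\ge1$, we have $\mathcal R\gtrsim n^{-(4s-2)/(4s-2-d)}$.
\end{enumerate}
\end{theorem}

Part (a) contradicts the last line of \eqref{eq:claim}. It also contradicts the two middle lines whenever $\beta/\beta_-\to\infty$ and $\beta/\beta_+\to0$, a range that contains the recommended value $\beta^*$. For example, with $d=4$, $s=2$ and $\beta=\beta^*$, the asserted rate is $N^{-1/2}$ up to logarithms, while $\mathcal R\gtrsim N^{-3/7}$.

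\begin{remark}\label{rem:design}
The condition $m\lesssim J^d$ always holds for independent points. Up to a logarithm, it is also the condition reached in the proof of \cite[Proposition~E.5]{ZCT}. It cannot be replaced by the balance $n\asymp m^{2/d}$ of \cite[Remark~3.2]{ZCT}. For $d=4$ and $s=3$ that balance gives $n\asymp N^{1/3}$. Part (b) then yields $\mathcal R\gtrsim N^{-5/9}$ at $\beta=\beta^*$, against an asserted $N^{-5/8}$ up to logarithms.
\end{remark}

\section{Discussion}

The energy does not control $\nabla u_t$, and recovering this derivative costs a factor $J^2$ in variance. For the integrated loss, the random linear term involves only values of the test function. This saves a factor $J^2$, and the two effects cancel. For the sampled loss that term also involves $u_t^*v_t$, and the saving is lost.

We do not claim that $N^{-r_0}$ is minimax, because noiseless labels allow more. Take an accurate class, $\beta=0$, $m=1$, and $J^{d+2}$ a small multiple of $N/\log N$. Theorem~\ref{thm:oracle} then gives the faster rate $(\log N/N)^{(4s-2)/(d+2)}$. For the sampled loss, we have not determined the largest $\beta$ at which the last line of \eqref{eq:claim} remains true.

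\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Notations and Assumptions}\label{sec:assume}

Let $s\ge1$ be an integer and $u_0\in H^{2s+1}(\Omega)\cap H^1_0(\Omega)$. Define
\[
\U(R)=\big\{u\in u_0+H_0:\ \|\partial_t^pu\|^2_{L^2_tH^{2s+2-2p}_x}\le R\ \text{ for all }0\le p\le s\big\}.
\]
We assume that $u^*\in\U(R)$ and that $\|\partial_t^pf\|^2_{L^2_tH_x^{2s-2p}}\le R$ for all $0\le p\le s$. These conditions are contained in A1--A3 of \cite{ZCT}. The remaining compatibility conditions of A2 are not needed for our upper bounds. By \eqref{eq:heat},
\begin{equation}\label{eq:extra}
\|\partial_t^{s+1}u^*\|_2=\|\Delta\partial_t^su^*+\partial_t^sf\|_2\lesssim1 .
\end{equation}
In particular $u^*_{tt}$ and $u_t^*(\cdot,T)$ are bounded in $L^2$. The trace theorem gives $\|u_0\|_{H^{2s+1}}\lesssim1$.

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for Lebesgue norms over the domain of the function. Constants may depend on $\Omega,T,s,R,\epsilon,C_2$, on the choice of wavelet, and on the constants implicit in the hypotheses. They never depend on $n,m,J,\beta$ or $u^*$. The constants produced in \cite[Appendix~E]{ZCT} also depend on $\epsilon$, through the factor $1+\beta_0/(2\epsilon)$.

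Besides Poincar\'e's inequality we use three classical results.
\begin{itemize}
\item \emph{Stein's extension} \cite[Chapter~VI]{Stein}. A bounded Lipschitz domain has a single linear extension operator that is bounded from $H^k(\Omega)$ to $H^k(\R^d)$ for all integers $k\ge0$.
\item \emph{Bramble--Hilbert} \cite[Chapter~4]{BS}. On a ball of radius $h$, the $L^2$ projection $\pi$ of $g$ onto polynomials of degree less than $k_0$ satisfies $|g-\pi|_{H^j}\lesssim h^{k-j}|g|_{H^k}$ for $0\le j\le k\le k_0$. This extends coordinatewise to functions with values in a Hilbert space.
\item \emph{Golden--Thompson}. For symmetric matrices, $\tr e^{A+B}\le\tr(e^Ae^B)$.
\end{itemize}

\section{Truncated Local Basis in Space and Time}

This appendix proves Proposition~\ref{prop:basis}. It is deterministic, and the later proofs do not depend on the construction. Put $h=1/J$. We may assume that $h$ is small, since $V_J=\{0\}$ works for bounded $J$.

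\medskip\noindent\textbf{Step 1: the spatial space.}
Let $\{x_\nu\}$ be a maximal $h$-separated subset of $\{x\in\Omega:\dist(x,\partial\Omega)\ge h\}$. By the interior cone property there is a constant $\Lambda\ge1$ such that each point of $\Omega$ is within $\Lambda h$ of some $x_\nu$. Put
\[
B_\nu=B(x_\nu,h/4),\quad B_\nu^*=B(x_\nu,2\Lambda h),\quad
\theta_\nu=\dist\Big(\cdot,\ (B_\nu^*)^c\cup\bigcup_{\nu'\ne\nu}B_{\nu'}\Big),\quad
\varphi_\nu=\frac{\theta_\nu}{\sum_{\nu'}\theta_{\nu'}} .
\]
The balls $B^*_\nu$ have bounded overlap, and $\theta_\nu(x)\ge h/4$ if $x_\nu$ is a center nearest to $x\in\Omega$. Hence the $\varphi_\nu$ form a partition of unity on $\Omega$, with $|\nabla\varphi_\nu|\lesssim h^{-1}$, $\varphi_\nu=1$ on $B_\nu$, and $\varphi_\nu=0$ outside $B_\nu^*$.

If $B_\nu^*\subset\Omega$, put $E_\nu g=g$. Otherwise choose coordinates in which $\Omega$ is locally $\{x_d>\gamma(x')\}$, with $\gamma$ Lipschitz, and put
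\[
E_\nu g(x)=g(x)-g(x',\gamma(x'))=\int_{\gamma(x')}^{x_d}\partial_dg(x',y)\,dy,\qquad x\in\Omega\cap B_\nu^* .
\]
The segments of integration lie in a ball $B_\nu^{**}=B(x_\nu,Ch)$. We have $\partial_dE_\nu g=\partial_dg$ and, for $i<d$,
\[
\partial_iE_\nu g=\int_{\gamma(x')}^{x_d}\big(\partial_i\partial_dg+\partial_i\gamma\,\partial_d^2g\big)\,dy-\partial_i\gamma\,\partial_dg .
\]
So for these boundary indices, both in $L^2$ and in $L^\infty$,
\begin{equation}\label{eq:E}
\|E_\nu g\|_{\Omega\cap B_\nu^*}+h\|\nabla E_\nu g\|_{\Omega\cap B_\nu^*}
\lesssim h\|\partial_dg\|_{B_\nu^{**}}+h^2\|\nabla\partial_dg\|_{B_\nu^{**}} .
\end{equation}
The $L^2$ version extends from smooth $g$ to $g\in H^2$ by density. Let $S_J$ consist of the sums $\phi=\sum_\nu\varphi_\nu E_\nu\pi_\nu$, where each $\pi_\nu$ is a polynomial of degree at most $2s$. These functions are Lipschitz and vanish on $\partial\Omega$, and $\dim S_J\lesssim J^d$.

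\medskip\noindent\textbf{Step 2: inverse inequalities.}
For a constant $c$, the function $g=E_\nu\pi_\nu-c$ satisfies
\begin{equation}\label{eq:patch}
|g|+h|\nabla g|\lesssim h^{-d/2}\|g\|_{L^2(B_\nu)}\quad\text{on }\Omega\cap B_\nu^* .
\end{equation}
For an interior index this is equivalence of norms on polynomials. For a boundary index, $g$ is a polynomial in $x_d$ and $\partial_dg=\partial_d\pi_\nu$. On a cube inscribed in $B_\nu$, the one-dimensional inverse inequality bounds the $L^2$ norm of $\partial_d\pi_\nu$ by $Ch^{-1}\|g\|_{L^2(B_\nu)}$. Equivalence of norms for the polynomial $\partial_d\pi_\nu$, followed by \eqref{eq:E}, then bounds $|E_\nu\pi_\nu|+h|\nabla E_\nu\pi_\nu|$ by the right side of \eqref{eq:patch}. Averaging $c=E_\nu\pi_\nu-g$ over $B_\nu$ gives the same bound for $|c|$, which proves \eqref{eq:patch}.

Now $\phi-c=\sum_\nu\varphi_\nu(E_\nu\pi_\nu-c)$, and this equals $E_\nu\pi_\nu-c$ on $B_\nu$. Extending $\phi$ by zero, we obtain
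\[
|\phi(x)-c|+h|\nabla\phi(x)|\lesssim h^{-d/2}\|\phi-c\|_{L^2(B(x,3\Lambda h))}\quad\text{for a.e. }x\in\Omega .
\]
With $c=0$ this gives the first inequality in \eqref{eq:invx} and, after squaring and integrating, the third. With $c$ the mean of $\phi$ over the ball, Poincar\'e's inequality gives the second.

\medskip\noindent\textbf{Step 3: spatial approximation.}
Let $g\in H^k\cap H^1_0(\Omega)$ with $2\le k\le2s+1$, and let $\tilde g$ be its Stein extension. Let $\pi_\nu$ be the $L^2(B_\nu^{**})$ projection of $\tilde g$ onto polynomials of degree at most $2s$, and set $\Pi_xg=\sum_\nu\varphi_\nu E_\nu\pi_\nu$. Since $g$ has zero trace, $g-\Pi_xg=\sum_\nu\varphi_\nu E_\nu(\tilde g-\pi_\nu)$. By \eqref{eq:E}, Bramble--Hilbert and bounded overlap,
\begin{equation}\label{eq:jackson}
\|g-\Pi_xg\|_2+J^{-1}\|\nabla(g-\Pi_xg)\|_2\lesssim J^{-k}\|g\|_{H^k}.
\end{equation}

\medskip\noindent\textbf{Step 4: the time variable.}
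Cut $(0,T)$ into $J^2$ equal intervals. Let $\Pi_t$ be the $L^2$ projection onto piecewise polynomials of degree less than $s$, and let $W_J$ consist of their primitives that vanish at $0$. Then \eqref{eq:invt} holds by scaling. Define
\[
\bar u=u_0+\int_0^t\Pi_t\Pi_xu_t^*\ \in u_0+V_J,\qquad z=u^*-\bar u .
\]
Put $y=(I-\Pi_t)u_t^*$. By Bramble--Hilbert and \eqref{eq:extra}, $\|y\|_2\lesssim J^{-2s}$ and $\|\Delta y\|_2\lesssim J^{2-2s}$. Hence $\|\nabla y\|_2^2\le\|y\|_2\|\Delta y\|_2\lesssim J^{2-4s}$. Since $z_t=y+\Pi_t(I-\Pi_x)u_t^*$, the case $k=2s$ of \eqref{eq:jackson} gives
\[
\|z_t\|_2\lesssim J^{-2s},\qquad\|\nabla z_t\|_2\lesssim J^{1-2s}.
\]
Next write $z=(I-\Pi_x)(u^*-u_0)+\int_0^t\zeta$, where $\zeta=(I-\Pi_t)\Pi_xu_t^*=z_t-(I-\Pi_x)u_t^*$. The function $\zeta$ has mean zero on each time interval, so $\|\nabla\int_0^t\zeta\|_2\lesssim J^{-2}\|\nabla\zeta\|_2\lesssim J^{-1-2s}$. The case $k=2s+1$ of \eqref{eq:jackson} now gives $\|\nabla z\|_2\lesssim J^{-2s}$. Finally $\|z\|_2\le T\|z_t\|_2$. Thus $\|z\|^2+J^2a(z)\lesssim J^{2-4s}$, and in particular $\|\bar u\|\le C$. \qed

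\section{Proof of Main Results}

\subsection{Upper bound on estimation error}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\textbf{Step 1: completing the square.}
For $v\in H_0$, integration by parts in $x$ and $t$ gives
\[
a(u^*,v)=P\big[w\,(\epsilon^{-1}(u^*_t-\Delta u^*)-u^*_{tt})\,v\big]+w(T)\int_\Omega u^*_t(x,T)v(x,T)\,dx=F(v).
\]
Put $\hat Q=\|\cdot\|_N^2+\frac\beta2\hat a$, $\,Q=\E\hat Q=\|\cdot\|^2+\frac\beta2a$ and $Z=F_N-\hat a(u^*,\cdot)$. Expanding \eqref{eq:loss} yields
\begin{equation}\label{eq:square}
\hat L(u^*+v)-\hat L(u^*)=\hat Q(v)-\beta Z(v).
\end{equation}
Let $Y_{ij}(v)$ be $|\Omega_T|$ times the integrand of $F(v)$ if $\kappa=0$, and of $F(v)-a(u^*,v)$ if $\kappa=2$, evaluated at $(X_{ij},t_j)$ with $f_{ij}$ in place of $f$. Since $a(u^*,\cdot)=F$, we have $Z=N^{-1}\sum_{i,j}(Y_{ij}-\E Y_{ij})$ on $H_0$ in both cases. Dropping the indices,
\begin{equation}\label{eq:envelope}
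|Y(v)|\lesssim G\cdot\big(|v(X,t)|+|v(X,T)|+\kappa|v_t(X,t)|+\kappa|\nabla v(X,t)|\big),
\end{equation}
where $G=|\varepsilon|+|f|+|u^*_{tt}|+|u_t^*|+|\nabla u^*|+|u_t^*(X,T)|$ satisfies $\E G^2\lesssim1$.

\medskip\noindent\textbf{Step 2: two elementary observations.}
Let $v\in V_J$, and let $g$ be any of $v,\nabla v,v_t,\nabla v_t$. By \eqref{eq:invx} and \eqref{eq:invt},
\begin{equation}\label{eq:point}
|g(x,t)|^2\lesssim J^d\|g(\cdot,t)\|_2^2,\qquad \|g(\cdot,t)\|_2^2\lesssim J^2\|g\|_2^2 .
\end{equation}
Since $v=\int_0^tv_t$ and $\|\nabla v_t\|_2\lesssim J\|v_t\|_2$, we also have
\begin{equation}\label{eq:energy}
\sup_{0\le t\le T}\|v(\cdot,t)\|_2^2\lesssim a(v),\qquad\|v\|^2\lesssim J^2a(v).
\end{equation}
Second, the time slices are i.i.d., and the observations in one slice are i.i.d.\ given $t$. So if $A_i$ is a fixed scalar or symmetric matrix function of the $i$th observation in a slice, then
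\begin{equation}\label{eq:slice}
\E\Big(\frac1m\sum_{i=1}^mA_i\Big)^2=\frac1m\,\E A_1^2+\Big(1-\frac1m\Big)\E\big[(\E[A_1\mid t])^2\big].
\end{equation}

\medskip\noindent\textbf{Step 3: the linear term.}
Let $|\cdot|_*$ be the Euclidean norm dual to $a(\cdot)^{1/2}$ on $V_J$. Suppose $a(v)\le1$. By \eqref{eq:point} and \eqref{eq:energy}, the square of the bracket in \eqref{eq:envelope} is $\lesssim J^{d+\kappa}$, and its conditional mean given $t$ is $\lesssim J^\kappa$. Hence $|Y|_*^2\lesssim J^{d+\kappa}G^2$ and, by Cauchy--Schwarz, $|\E[Y\mid t]|_*^2\lesssim J^\kappa\,\E[G^2\mid t]$. Applying \eqref{eq:slice} to each coordinate of $Y$ in an orthonormal basis, we get
\begin{equation}\label{eq:Z}
\E|Z|_*^2\lesssim\frac1n\Big(\frac{J^{d+\kappa}}m+J^\kappa\Big)=J^\kappa\delta .
\end{equation}

\medskip\noindent\textbf{Step 4: the quadratic term.}
Take either of the forms $\|\cdot\|^2$ and $a$, and a basis of $V_J$ that is orthonormal for it. Let $A\succeq0$ be the matrix of $|\Omega_T|$ times its integrand at $(X,t)$. Then $\E A=I$, and \eqref{eq:point} gives $A\preceq CJ^{d+2}I$ and $\E[A\mid t]\preceq CJ^2I$. Recall that $0\preceq B\preceq\alpha I$ implies $B^2\preceq\alpha B$. So by \eqref{eq:slice}, the average of $A$ over a slice has second moment at most $C(J^{d+2}/m+J^2)I=CnJ^2\delta\,I$. Lemma~\ref{lem:matrix}, applied to both forms, shows that the event $\mathcal E=\{\hat Q\ge Q/2\text{ on }V_J\}$ satisfies
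\begin{equation}\label{eq:bad}
\mathbb P(\mathcal E^c)\lesssim J^{d+2}e^{-c/(J^2\delta)} .
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
Let $u\in\U_J$ attain $\mathcal A_J$. Put $z=u-u^*$ and $v=\hat u_J-u\in V_J$. Minimality and \eqref{eq:square} give $\hat Q(v+z)\le\hat Q(z)+\beta Z(v)$, and therefore $\hat Q(v)\le4\hat Q(z)+2\beta Z(v)$. On $\mathcal E$ it follows that
\[
Q(v)\le8\hat Q(z)+4\beta|Z|_*\,a(v)^{1/2}\le8\hat Q(z)+16\beta|Z|_*^2+\tfrac12Q(v).
\]
Put $\omega=1+\beta J^{-2}$. We have $\omega\|v\|^2\lesssim Q(v)$ by \eqref{eq:energy}, and $\E\hat Q(z)=Q(z)\le\omega\mathcal A_J$. With \eqref{eq:Z} this gives
\[
\E\big[\|v\|^2\mathbf 1_{\mathcal E}\big]\lesssim\mathcal A_J+\frac\beta\omega J^\kappa\delta\le\mathcal A_J+\min(\beta,J^2)J^\kappa\delta .
\]
On $\mathcal E^c$ we use $\|v\|\lesssim N$ and \eqref{eq:bad}. Since $\|\hat u_J-u^*\|^2\le2\|v\|^2+2\mathcal A_J$, the proof is complete.
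\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
From $m\lesssim J^d$ we get $\delta\lesssim J^d/N$, and so $J^2\delta\lesssim N^{-r_0}$. The last term in Theorem~\ref{thm:oracle} therefore decays faster than any power of $N$. Also $\min(\beta,J^2)J^\kappa\lesssim bJ^2$. This is clear if $\kappa=0$ or $b=1+\beta$, and otherwise $J^2\asymp b$. The risk is thus $\lesssim J^{2-4s}+bJ^{d+2}/N\asymp(b/N)^{r_0}$, which is \eqref{eq:rate}.

Every line of \eqref{eq:claim} is $\gtrsim N^{-r_0}$. For the two middle lines it suffices to check this at $\beta=\beta^*$, using $(2-r_0)r_{d+2}=r_0$. This proves (i). For (ii), note that $(b/N)^{r_0}\le N^{-r_2}$ and that $\beta_-<\beta^*<\beta_+$ for large $N$. The first line of \eqref{eq:claim} is $\gtrsim N^{-r_2}$. The second and third are constant multiples of $N^{-r_2}(\beta_-/\beta)^{r_{d+2}}$ and $N^{-r_2}\beta/\beta_+$, respectively. The last assertion follows from $b\le1+\beta$.
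\end{proof}

\subsection{Lower bound on estimation error}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: a criterion.}
Suppose that for some $K\ge1$ there is a random $g$ with $u^*+g\in\U_J$ and
\begin{equation}\label{eq:gain}
\E\big[Z(g)-\hat Q(g)/\beta\big]\gtrsim n^{-1/2}K^{d/2+1-2s}.
\end{equation}
We claim that $\rho^2:=\E\|\hat u_J-u^*\|^2\gtrsim K^{2-4s}$. By minimality and \eqref{eq:square}, the left side of \eqref{eq:gain} is at most $\E Z(\hat u_J-u^*)$. Equip $\{v\in H_0:\|v\|_{(\mu)}<\infty\}$ with the Hilbert norm $\|\cdot\|_{(\mu)}$ of Lemma~\ref{lem:agmon}. By that lemma and \eqref{eq:envelope}, $Y$ has dual norm $\lesssim\mu^{d/2}G$. Since $Z$ is an average of $n$ independent centered slices, its squared dual norm has mean $\lesssim\mu^d/n$. Both $\hat u_J$ and $u^*$ lie in $\U(R)$, so
\[
\E Z(\hat u_J-u^*)\lesssim n^{-1/2}\mu^{d/2}\big(\rho+\mu^{1-2s}\big).
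\]
Take $\mu$ to be a large constant multiple of $K$. Because $d/2+1-2s<0$, the second term is absorbed by the right side of \eqref{eq:gain}. The claim follows.

\medskip\noindent\textbf{Step 2: the test functions.}
Let $\Psi(x,t)$ be the product of $d+1$ copies of the mother wavelet. For dyadic $K$ and $(k,k')\in\mathbb Z^d\times\mathbb Z$, the function $\Psi(Kx-k,K^2t-k')$ is a multiple of an element of the orthonormal wavelet basis. The functions of a given level $K$ either all belong to $V_{J,J'}$ or are all orthogonal to it. In the first case, those of lower levels belong to it as well.

Fix a small multiple $u^\circ$ of one such function, with compact support in $\Omega_T$. Fix also a box on which $|u^\circ_t|\ge c>0$. For large dyadic $K$, this box contains $\asymp K^{d+2}$ functions $\Psi_\nu$ of level $K$ with disjoint supports. For signs $\sigma_\nu$ and a small constant $\eta>0$, put
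\[
g_\sigma=\eta K^{-2s-2}\sum_\nu\sigma_\nu\Psi_\nu .
\]
Then $|\partial_t^p\partial_x^\alpha g_\sigma|\lesssim\eta K^{2p+|\alpha|-2s-2}$ for $2p+|\alpha|\le2s+2$. So $u^\circ$, $g_\sigma$ and $u^\circ+g_\sigma$, each with the source defined by \eqref{eq:heat}, satisfy the assumptions of Appendix~\ref{sec:assume}. They vanish near $t=0$, so the compatibility conditions A2 hold too.

\medskip\noindent\textbf{Step 3: proof of (a).}
Here $n=N$. Take a dyadic $K\asymp N^{1/(4s+d+2)}$, so that $K^{2-4s}\asymp N^{-r_2}$ and $\beta\gtrsim K^2$.

Suppose first that the $\Psi_\nu$ are orthogonal to $V_{J,J'}$, and take $u^*=g_\sigma$ for any fixed signs. The mother wavelet has mean zero, so $u^*=\partial_{x_1}\partial_t\Gamma$, where $\Gamma$ has compact support in $\Omega_T$ and $\|\Gamma\|_2\lesssim K^{-3}\|u^*\|_2$. Integrating by parts,
\[
\|u^*\|_2^2=P[(u^*-\hat u_J)u^*]\lesssim K^{-3}\|u^*\|_2\,\|\hat u_J-u^*\| .
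\]
Hence $\|\hat u_J-u^*\|\gtrsim K^3\|u^*\|_2\asymp K^{1-2s}$, as required.

Otherwise take $u^*=u^\circ$, so that every $u^*+g_\sigma$ lies in $\U_J$. The variable $Y(\Psi_\nu)$ is centered, and it vanishes unless $(X,t)$ falls in a set of volume $\asymp K^{-d-2}$. Its term containing $u_t^*\partial_t\Psi_\nu$ has second moment $\asymp K^4K^{-d-2}$, and its other terms are $O(K+|\varepsilon|)$. For large $K$ we therefore have
\[
\E Y(\Psi_\nu)^2\asymp K^{2-d},\qquad\E Y(\Psi_\nu)^4\lesssim K^{6-d}.
\]
Since $K^{d+2}\lesssim N$, Lemma~\ref{lem:moment} gives $\E|Z(\Psi_\nu)|\gtrsim(K^{2-d}/N)^{1/2}\asymp K^{-2s-d}$. Choose $\sigma_\nu=\sign Z(\Psi_\nu)$. Then $\E Z(g_\sigma)\gtrsim\eta K^{-4s}$. On the other hand, the pointwise bounds of Step~2 give
\[
\hat Q(g_\sigma)/\beta\lesssim\eta^2\big(K^{2-4s}/\beta+K^{-4s}\big)\lesssim\eta^2K^{-4s}.
\]
For small $\eta$ this proves \eqref{eq:gain}, whose right side is $\asymp K^{-4s}$.

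\medskip\noindent\textbf{Step 4: proof of (b).}
Take $u^*=u^\circ$. If it is orthogonal to $V_{J,J'}$, the error is at least $\|u^\circ\|_2$. So assume that $u^*\in V_{J,J'}$. The function $y(t)=\E[Y(u^*)\mid t]$ vanishes near $t=0$, but not identically. Indeed, for the integrated loss its mean is $F(u^*)=a(u^*)>0$, and for the sampled loss
\[
y(t)=-\frac T2\,\frac{d}{dt}\Big(w(t)\,\frac d{dt}\|u^*(\cdot,t)\|_2^2\Big).
\]
The slice averages of $Y(u^*)$ thus have variance at least $\operatorname{Var}y(t_1)>0$ and bounded fourth moments, uniformly in $m$. By Lemma~\ref{lem:moment}, $\E|Z(u^*)|\gtrsim n^{-1/2}$. Put $g=\eta n^{-1/2}\sign(Z(u^*))\,u^*$. Then $u^*+g\in\U_J$, and the left side of \eqref{eq:gain} is at least $(c\eta-C\eta^2)/n$. For small $\eta$, \eqref{eq:gain} therefore holds with $K=n^{1/(4s-2-d)}$.
\end{proof}

\section{Useful Technical Tools}

Only the first lemma is used for the upper bounds.

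\begin{lemma}[Lower tail of a positive matrix sum]\label{lem:matrix}
Let $A_1,\dots,A_n$ be i.i.d.\ positive semidefinite $k\times k$ matrices with $\E A_1=I$ and $\E A_1^2\preceq\sigma I$. Then $\mathbb P\big(\lambda_{\min}(\frac1n\sum_jA_j)\le\frac12\big)\le ke^{-n/(8\sigma)}$.
\end{lemma}

\begin{proof}
Let $\theta>0$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\E e^{-\theta A_1}\preceq e^{-\theta+\theta^2\sigma/2}I$. Removing one summand at a time by Golden--Thompson gives $\E\tr e^{-\theta\sum_jA_j}\le ke^{-n\theta+n\theta^2\sigma/2}$. On the event in question the trace is at least $e^{-n\theta/2}$. Apply Markov's inequality with $\theta=1/(2\sigma)$.
\end{proof}

\begin{lemma}[First absolute moment]\label{lem:moment}
Let $\bar\xi$ be the mean of $n$ i.i.d.\ copies of a centered variable $\xi$ with $\E\xi^4\lesssim n(\E\xi^2)^2$. Then $\E|\bar\xi|\gtrsim(\E\xi^2/n)^{1/2}$.
\end{lemma}

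\begin{proof}
We have $\E\bar\xi^4\le3(\E\xi^2/n)^2+\E\xi^4/n^3\lesssim(\E\bar\xi^2)^2$. By H\"older's inequality, $\E\bar\xi^2\le(\E|\bar\xi|)^{2/3}(\E\bar\xi^4)^{1/3}$.
\end{proof}

\begin{lemma}[Embedding with a scale parameter]\label{lem:agmon}
Let $d\ge4$, $4s>d+2$ and $\mu\ge1$. Put
\[
\|v\|_{(\mu)}^2=\|v\|^2+\mu^{2-4s}\big(\|v\|^2_{H^1_tH^{2s}_x}+\|v\|^2_{H^s_tH^2_x}\big).
\]
If this is finite, then $v$, $\nabla v$ and $v_t$ are continuous on $\overline{\Omega_T}$ and bounded by $C\mu^{d/2}\|v\|_{(\mu)}$.
\end{lemma}

\begin{proof}
Extend $v$ by Stein's operators in $x$ and in $t$, and write $\langle\xi\rangle^2=1+|\xi|^2$. By Fourier inversion and Cauchy--Schwarz, it suffices to show that $\iint(\langle\xi\rangle^2+\tau^2)\,\Theta^{-1}\,d\xi\,d\tau\lesssim\mu^d$, where
\[
\Theta=\langle\xi\rangle^2\langle\tau\rangle^2+\mu^{2-4s}\big(\langle\xi\rangle^{4s}\langle\tau\rangle^2+\langle\xi\rangle^4\langle\tau\rangle^{2s}\big).
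\]
First, $\langle\xi\rangle^2/\Theta\le\langle\tau\rangle^{-2}(1+|\xi/\mu|^{4s-2})^{-1}$. This has integral $\lesssim\mu^d$ because $4s-2>d$. Second, note that $s\ge2$ and put $\theta=1/(2s-2)\le\frac12$. Rescaling $\xi$ by $\mu$ and $\tau$ by $\mu^2$ gives
\[
\iint\frac{\tau^2}{\Theta}\,d\xi\,d\tau\le\mu^d\iint\frac{d\xi\,d\tau}{|\xi|^2+|\xi|^{4s}+|\xi|^4|\tau|^{2s-2}}
=C\mu^d\int\big(|\xi|^2+|\xi|^{4s}\big)^{\theta-1}|\xi|^{-4\theta}\,d\xi .
\]
The last integrand is of order $|\xi|^{-2-2\theta}$ near $0$ and of order $|\xi|^{2-4s}$ at infinity. It is integrable because $2+2\theta\le3<d<4s-2$.
\end{proof}

\end{document}
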